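# Trading Feedback for Information Freshness in Noisy Broadcast Channels with Priority Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how fresh the weak users of a finite-alphabet memoryless broadcast channel can be kept when other users have priority and feedback is limited. Updates consist of $K$ bits. The priority users share a capacity $C$ and a capacity-achieving input law of full support, and the weak users have strictly noisier links of positive capacity. We allow $b$ feedback bits per update. We also let the Age of Information (AoI) of each priority user exceed its first-order optimum $3K/(2C)$ by $a$ slots, where $a$ lies between a constant multiple of $\sqrt{K\log K}$ and $K$. We then minimize the largest AoI among the weak users over all coding schemes. With one priority user and no physically degraded weak user, the minimum is $\Theta(K^2/(a+\min\{b,K\}))$. If a weak user is physically degraded, or if there are several priority users and the links are independent, it is $\Theta(K^2/a)$ even with unlimited feedback. The constants depend on the channel. For linear schemes over two independent erasure links, we also treat the case where the strong user decodes exactly as under greedy transmission. The best AoI of the weak user is then $\Theta(K^2/b)$ for $1\le b\le K$, and at least exponential in $K$ with end-of-update acknowledgments alone.

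## I. Introduction

The Age of Information (AoI) measures how outdated a receiver's view of a source is [1]. If the newest update held by the receiver at time $t$ was generated at time $\tau(t)$, its age is $t-\tau(t)$. The metric has been studied in queueing, scheduling and energy harvesting systems [2], and in multicast networks with a priority group [3].

Coding for AoI has mostly been studied on erasure channels. Rateless and block codes are analyzed in [4], [5], network coding of separate streams in [6], [7], and adaptive rateless multicast in [8]. The closest work is that of Feng and Yang [9], who send one stream of $K$-symbol updates over two erasure links with full feedback. They show that serving the strong user greedily makes the weak user's AoI exponential in $K$. Mixing an old update into retransmissions reduces it to $O(K)$ and leaves the strong user's AoI unchanged. They name the AoI region over all schemes as the eventual goal, and $M$-user channels as a future direction.

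More is known about rates. Feedback does not enlarge the capacity region of a physically degraded broadcast channel [10], but it can help otherwise [11], [12]. Any positive feedback rate helps on a large class of channels [13], while sufficiently noisy feedback can be useless on Gaussian channels [14]. The erasure channel with a common message is solved in [15], and linear feedback is shown to be insufficient for Gaussian multicast in [16]. These results impose no freshness constraint.

In this paper, we ask what makes the gain of [9] possible. A weak user can be served in two ways: the priority users can give up $a$ slots of age, or the users can spend $b$ feedback bits per update. We compare the two over all coding schemes, for any number of users.

Specifically, we assume that the priority users share a capacity and a full-support optimal input law, and that the weak links are strictly noisier and have positive capacity. For $c_0\sqrt{K\log K}\le a\le K$, Theorem 2 gives the following, with channel-dependent constants.

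| Setting | Optimal largest AoI of the weak users |
|---|---|
| One priority user, no weak user physically degraded | $\Theta\big(K^2/(a+\min\{b,K\})\big)$ |
| Some weak user physically degraded | $\Theta(K^2/a)$ for every $b$ |
| Two or more priority users, independent links | $\Theta(K^2/a)$ for every $b$ |

In the first setting, a feedback bit is worth a constant number of slots of age. In the other two, feedback changes the answer by at most a constant factor. Theorem 3 shows that, for linear schemes on the erasure channel of [9], the law $K^2/b$ holds down to one bit per update when the strong user gives up nothing.

Our scheme combines the reuse of an old update from [9], short code trees as in [11], and the output-independence principle of posterior matching [17]. The lower bounds use the Csiszár–Körner identity [18], the auxiliary variable of [10], and Marton's sequential coupling [19]. The main new step is Proposition 2, which bounds the weak user's throughput *linearly* in a measure of how far feedback makes the channel deviate from a memoryless one.

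## II. System Model

We consider a source and $M$ users connected by a memoryless channel $W(y_1,\dots,y_M|x)$ with finite alphabets. Link $i$ is the marginal $W_i$, and $\pi W_i$ is its output law under the input law $\pi$. The links are *independent* if $W=\prod_iW_i$. We assume this only where stated. Users $1,\dots,m$ have priority and the others are weak, where $1\le m<M$. Logarithms are in base 2. We make two assumptions.

**(A1)** The priority links have the same capacity $C>0$, attained by a common input law $P$ of full support.

Let $Q_i=PW_i$, and discard output letters that never occur. The optimality conditions for capacity give
$$D(W_j(\cdot|x)\|Q_j)=C\quad\text{for all }x\text{ and all }j\le m.\tag{1}$$

**(A2)** The weak links have positive capacity and are *strictly noisier*: there is $\eta<1$ such that
$$D(\pi W_i\|\pi'W_i)\le\eta\,D(\pi W_j\|\pi'W_j)\quad\text{for all }\pi,\pi'\text{ and }j\le m<i.\tag{2}$$

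By convexity, (2) holds whenever $W_i$ is $W_j$ followed by a channel whose matrix has a strictly positive column. This covers erasure links and binary symmetric links with a strictly worse parameter. Averaging (2) over point masses $\pi$ shows that $I(X;Y_i)\le I(X;Y_j)$ under every input law. A weak user $i$ is *physically degraded* if, for some $j\le m$, $X\to Y_j\to Y_i$ is a Markov chain under $X\sim P$.

The updates $\mathbf u_1,\mathbf u_2,\dots$ are independent and uniform on $\{0,1\}^K$. After slot $t$, each user may send the source any function of its own outputs so far. Let $F_t$ collect these messages. The channel input is $X_t=f_t(\mathbf u^t,F^{t-1})$ for arbitrary functions $f_t$.

At the end of slot $t$, user $i$ may guess one pair $(g,\hat{\mathbf u})$ with $g\le t$, based on $Y_i^t$. The guess is a *delivery* if $\hat{\mathbf u}=\mathbf u_g$ and $g$ exceeds all indices previously delivered to that user. Let $\tau_i(t)$ be the last delivered index, or zero if there is none. Define
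$$\delta_i(t)=t-\tau_i(t),\qquad \Delta_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\delta_i(t)].$$
Wrong guesses are not penalized, which only strengthens the lower bounds. In the schemes of Sections III and IV, a guess is wrong with probability $O(K^{-2})$.

Let $L=K/C$, the time needed to send one update at capacity. The best AoI of a priority user is $\frac32L+O(\sqrt{K\log K})$, by Theorem 1 and Lemma 4 below. We therefore study
$$\Delta^*(a,b)=\inf\Big\{\max_{i>m}\Delta_i\ :\ \max_{j\le m}\Delta_j\le\tfrac32L+a,\ \ \limsup_{T\to\infty}\frac{H(F^T)}{T}\le\frac bL\Big\},$$
where the infimum is over all schemes. The budget counts the feedback of all users, including information carried by its timing.

Until Section VI, $K$ is sufficiently large, $0\le b\le\infty$, and
$$c_0\sqrt{K\log K}\le a\le K.\tag{3}$$
The constant $c_0\ge1$ and all implied constants depend only on the channel and the set of priority users.

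## III. Greedy Scheme

Our baseline uses no feedback. It serves the priority users greedily and occasionally pauses for the others.

A *frame* is a block of slots carrying the update generated in its first slot. Each frame has an independent random codebook with i.i.d. letters of law $P$. User $i$ gives each candidate update $w$ the score
$$\sum_t\log\frac{W_i(y_{i,t}|x_t(w))}{Q_i(y_{i,t})},\tag{4}$$
and guesses the candidate with score at least $K+3\log K$ if it is unique. We use two standard facts.

- **(F1)** The true update's score is a sum of independent bounded terms. Its mean is $I_P(X;Y_i)$ times the frame length.
- **(F2)** Every other candidate satisfies $\mathbb E[2^{\text{score}}\mid\text{outputs}]=1$.

Apply Hoeffding's inequality to (F1), and Markov's inequality with a union bound to (F2). For a suitable $c_1$, a priority user fails with probability at most $2K^{-3}$ in a *short* frame of length $n=\lceil L+c_1\sqrt{K\log K}\rceil$. The same bound holds for every user in a *long* frame of length $n'=\lceil2K/\min_iI_P(X;Y_i)\rceil$.

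**Lemma 1.** *Suppose a scheme repeats one procedure in cycles of $\Lambda=O(K^2)$ slots. Each cycle uses only its own updates and feedback, and schedules at least one delivery to every user. Suppose that, with random codebooks, a cycle contains a failure with probability $O(K^{-2})$. Then, for some fixed codebooks, each $\Delta_i$ exceeds its failure-free value by $O(1)$.*

**Proof:** Fix codebooks with failure probability $\epsilon=O(K^{-2})$ and reuse them, so that the cycles are i.i.d. The age has its failure-free value unless the current or the previous cycle fails. In that case it is at most $(G+2)\Lambda$, where $G$ is the number of further cycles back to a successful one or to time zero. The variable $G$ is independent of those two cycles, and $\mathbb E[G]\le2$. The expected excess is thus at most $8\epsilon\Lambda=O(1)$. ∎

A cycle of the greedy scheme consists of one long frame and $k=\lceil c_2K/a\rceil$ short frames.

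**Theorem 1.** *Under (A1), (A2) and (3), the greedy scheme has $\Delta_j\le\frac32L+a$ for $j\le m$, and $\Delta_i=O(K^2/a)$ for $i>m$.*

**Proof:** Consider a priority user and assume there are no failures. Between the deliveries of consecutive frames of lengths $\ell$ and $\ell'$, the ages sum to at most $\ell\ell'+\ell'^2/2$. The average age is therefore at most $\frac32n+3n'^2/(kn)$. Choose $c_2$ so that the last term is at most $a/2$. Then choose $c_0$ so that $a/2$ covers $\frac32(n-L)$ and the $O(1)$ term of Lemma 1. A weak user's failure-free age is at most two cycle lengths, which is $O(K^2/a)$. ∎

## IV. Adaptive Coding Scheme

Next, suppose that $m=1$, that no weak user is physically degraded, and that $b\ge a$. An update already decoded by user 1 can serve as a key shared with the source. The source uses the key to correlate two consecutive inputs, but only through the part of the first input that user 1 failed to learn. The output law of user 1 is then unchanged, while the weak users can detect the correlation and learn the key.

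Let $P(x|y)=P(x)W_1(y|x)/Q_1(y)$. A *key letter* is a tuple $s=(x_0,y_0,x_1,\zeta)\in\mathcal X\times\mathcal Y_1\times\mathcal X\times\{\pm1\}$. Define
$$\phi_s(x,y)=\mathbf 1\{y=y_0\}\big(\mathbf 1\{x=x_0\}-P(x_0|y_0)\big),\qquad \psi_s(x')=\mathbf 1\{x'=x_1\}-P(x_1),$$
$$G_s(x'|x,y)=P(x')\big[1+\zeta\,\phi_s(x,y)\,\psi_s(x')\big].$$
This is a probability law in $x'$, since $|\phi_s|,|\psi_s|\le1$ and $\psi_s$ has mean zero under $P$.

A *keyed pair* occupies two slots. The source sends $X\sim P$, user 1 feeds back its output $Y_1$, and the source sends $X'\sim G_s(\cdot|X,Y_1)$. Let $(Y_i,Y_i')$ be the two outputs of user $i$. For a uniform key letter $S$, set $\iota=\min_{i>1}I(S;Y_i,Y_i')$, which is positive by Lemma 2 below. Let
$$h=\Big\lfloor\min\Big\{\frac{b}{\lceil\log|\mathcal Y_1|\rceil},\frac n2\Big\}\Big\rfloor,\qquad k=\Big\lceil\frac{2K}{h\iota}\Big\rceil.$$

A key codebook assigns $kh$ i.i.d. uniform key letters to each possible update. A cycle consists of one ordinary short frame and $k$ short frames that each begin with $h$ keyed pairs. For each pair, a frame's codeword contains a letter $x\sim P$ and an independent uniform number $\xi\in[0,1]$. The number $\xi$ determines $x'$ by inverse transform sampling. All codebooks are independent.

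**Algorithm 1: One cycle of adaptive coding**

1. Send the current update $w_0$ in an ordinary short frame. User 1 decodes it.
2. In each of the next $k$ frames, take the codeword of the current update.
   - For each of its $h$ pairs $(x,\xi)$, read the next key letter $s$ of $w_0$. Send $x$, obtain $y$ from user 1, and send the sample of $G_s(\cdot|x,y)$ determined by $\xi$.
   - Send the remaining $n-2h$ letters. User 1 decodes by (4), where $x_t(w)$ is the input that $w$ would have produced given the key and user 1's outputs.
3. Each weak user decodes $w_0$ from its $kh$ output pairs, using only the key codebook.

User 1 sends at most $b$ bits per frame of $n\ge L$ slots, so the feedback budget is met. The weak users send nothing.

## V. Analysis of the AoI at All Users

We first analyze the adaptive scheme. We then derive lower bounds for arbitrary schemes and combine the two.

### A. Analysis of the Adaptive Scheme

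**Lemma 2.** *In the setting of Section IV, $\iota>0$, and for every $s,y,x'$,*
$$\sum_xP(x|y)\,G_s(x'|x,y)=P(x').\tag{5}$$

**Proof:** Equation (5) holds because $\sum_xP(x|y)\phi_s(x,y)=0$. For a weak user $i$, summing over the inputs and over $Y_1$ gives
$$\mathbb P[Y_i=z,Y_i'=z'\mid S=s]=Q_i(z)Q_i(z')\big[1+\zeta\,\bar\phi(z)\,\bar\psi(z')\big].$$
Here, for one channel use with input law $P$,
$$\bar\phi(z)=\mathbb P[X=x_0,Y_1=y_0|Y_i=z]-\mathbb P[Y_1=y_0|Y_i=z]\,P(x_0|y_0),$$
$$\bar\psi(z')=\mathbb P[X=x_1|Y_i=z']-P(x_1).$$
If $\bar\phi$ vanished for all $x_0,y_0,z$, user $i$ would be physically degraded. If $\bar\psi$ vanished for all $x_1,z'$, its capacity would be zero. Hence the output law depends on $\zeta$ for some $(x_0,y_0,x_1)$, and $I(S;Y_i,Y_i')>0$. ∎

**Proposition 1.** *In the setting of Section IV, the adaptive scheme has $\Delta_1\le\frac32L+a$, and $\Delta_i=O(K^2/\min\{b,K\})$ for all $i>1$.*

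**Proof:** Consider user 1's decoder supplied with the true key. Given the key letters, the pairs and single letters contribute independently to the true score. By (1), the total mean is $nC$, so (F1) holds. For a wrong candidate, a pair with outputs $(y,y')$ contributes to (F2) the factor
$$\sum_xP(x)\frac{W_1(y|x)}{Q_1(y)}\sum_{x'}G_s(x'|x,y)\frac{W_1(y'|x')}{Q_1(y')},$$
which equals one by (5). The actual decoder has the true key whenever the first frame succeeds. Thus user 1 decodes the whole cycle except with probability $2(k+1)K^{-3}$.

Averaged over the frame codebooks, the keyed pairs are $kh$ independent uses of the channel $S\to(Y_i,Y_i')$. The key codebook has rate at most $\iota/2$ on this channel. By the random coding bound, each weak user fails with probability $2^{-\Omega(K)}$.

Since $h=\Theta(\min\{b,K\})$, the cycle length is $O(K^2/\min\{b,K\})$. Without failures, user 1 has average age at most $\frac32n$, and a weak user's age is at most two cycle lengths. Lemma 1 completes the proof, for $c_0$ large enough. ∎

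### B. From AoI to Throughput

We return to general $m$. Fix any scheme and a horizon $T$, and write $\mathbf u=\mathbf u^T$. Let $N_i$ be the number of deliveries to user $i$ by time $T$, and let $R_i=K\,\mathbb E[N_i]$. Let $J_i$ record the set of delivery slots and the set of delivered indices of user $i$, and let $J=(J_1,\dots,J_M)$.

For the output $Y$ of any user or group of users, define
$$\Phi_Y=\sum_tH(Y_t|X_t),\qquad \Psi_Y=H(Y^T|\mathbf u)-\Phi_Y=\sum_tI(X_t;Y_t|\mathbf u,Y^{t-1})\ge0.$$
Thus $\Psi_Y$ is the extra noise that feedback creates from the viewpoint of $Y$. For a priority user, define the slack $\sigma_j=CT-R_j+H(J)$.

**Lemma 3.** *We have $R_i=O(T)$, $H(J)=O(T\log K/K)$, and*
$$R_i\le I(\mathbf u;Y_i^T)+H(J).\tag{6}$$
*For $j\le m$, we also have $\Psi_{Y_j}\le\sigma_j$.*

**Proof:** The pair $(J_i,Y_i^T)$ determines the updates delivered to user $i$. Hence $H(\mathbf u|Y_i^T)\le H(J_i)+KT-R_i$, which gives (6). As $H(J_i)\le2T$, it also gives $R_i\le T(\log|\mathcal Y_i|+2)$.

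The record $J_i$ consists of two subsets of $\{1,\dots,T\}$ of size $N_i$. By subadditivity and concavity, $H(J_i)\le2T\,h_2(\mathbb E[N_i]/T)=O(T\log K/K)$, where $h_2$ is the binary entropy.

Finally, (1) implies
$$\sum_t\mathbb E[-\log Q_j(Y_{j,t})]=\Phi_{Y_j}+CT.\tag{7}$$
The left side is at least $H(Y_j^T)$, so $I(\mathbf u;Y_j^T)\le CT-\Psi_{Y_j}$. Now apply (6). ∎

**Lemma 4.** *Let $r_i=\liminf_TR_i/T$. Every user satisfies $r_i\ge K/(2\Delta_i+1)$. Every priority user satisfies $\Delta_j\ge\frac32L-O(\sqrt{K\log K})$. If $\Delta_j\le\frac32L+a$, then $\limsup_T\sigma_j/T=O(a/K)$.*

**Proof:** For an integer $\lambda\ge0$, let $T'$ count the slots $t\le T$ with $\delta_i(t)\ge\lambda$. These slots form at most $N_i+1$ runs, in each of which the age grows by one per slot. The Cauchy–Schwarz inequality and the joint convexity of $x^2/y$ give
$$\sum_t\mathbb E[\delta_i(t)]\ge\lambda\,\mathbb E[T']+\frac{\mathbb E[T']^2}{2(\mathbb E[N_i]+1)}-\frac T2.\tag{8}$$
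Taking $\lambda=0$ proves the first claim.

For a priority user $j$, take $\lambda=\lfloor L-c_3\sqrt{K\log K}\rfloor$. We use the usual strong converse argument for channels with feedback. Fix $g\le d<g+\lambda$. In slots $g,\dots,d$, replace the channel by one that draws $Y_j$ from $Q_j$ regardless of the input, keeping the conditional law of the other outputs given $(X,Y_j)$. Then $Y_j^d$ is independent of $\mathbf u_g$, so the guess at time $d$ equals $(g,\mathbf u_g)$ with probability at most $2^{-K}$.

The likelihood ratio of the true system to the modified one is $2^\Sigma$, where
$$\Sigma=\sum_{t=g}^d\log\frac{W_j(Y_{j,t}|X_t)}{Q_j(Y_{j,t})}.$$
The true probability of this guess is therefore at most $K^{-3}+\mathbb P[\Sigma>K-3\log K]$. The terms of $\Sigma$ are bounded and have conditional mean $C$ by (1). For $c_3$ large, Azuma's inequality bounds the last probability by $K^{-3}$.

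A union bound over at most $\lambda^2$ pairs $(g,d)$ now gives $\mathbb P[\delta_j(t)<\lambda]=O(1/K)$ for $t\ge\lambda$. Substituting in (8),
$$\Delta_j\ge L+\big(1-O(1/K)\big)\frac{K}{2r_j}-O(\sqrt{K\log K}).$$
Since $\sigma_j\ge0$, we have $r_j\le C+O(\log K/K)$, which proves the second claim. If $\Delta_j\le\frac32L+a$, the same display and (3) give $r_j\ge C-O(a/K)$, which proves the third. ∎

### C. Analysis of the Weak User's Throughput

Inequality (2) compares output laws that come from the same input law. With feedback, the conditional output laws we need have this form only approximately. We first show that (2) survives with a linear penalty.

Let $Y$ be the output of a priority user and $Z$ the output of a weak user. We also use these letters as user indices.

**Lemma 5.** *There are $\eta'<1$ and $c<\infty$ such that, for every input law $\pi$ and all laws $\mu$ and $\nu$ on the two output alphabets,*
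$$D(\nu\|Q_Z)\le\eta'D(\mu\|Q_Y)+c\big[D(\mu\|\pi W_Y)+D(\nu\|\pi W_Z)\big].$$

**Proof:** Fix $\theta>0$ and a law $Q$ of full support. We claim that, for all laws $\mu,\mu'$,
$$D(\mu\|Q)\le(1+\theta)D(\mu'\|Q)+c_{\theta,Q}\|\mu-\mu'\|_1^2.\tag{9}$$
Let $f(v)=v\ln v-v+1$, so that $D(\mu\|Q)=(\log e)\sum_yQ(y)f(\mu(y)/Q(y))$. It suffices to show that $f(v)\le(1+\theta)f(v')+c'(v-v')^2$ for $v,v'\in[0,1/\min Q]$. Choose $v_0\in(0,1/4)$ with $(1+\theta)f(2v_0)\ge1$.

- If $v,v'\le2v_0$, then $f(v)\le1\le(1+\theta)f(v')$.
- If $v,v'\ge v_0$, use that $\sqrt f$ is Lipschitz on $[v_0,1/\min Q]$, together with $(x+y)^2\le(1+\theta)x^2+(1+1/\theta)y^2$.
- Otherwise $|v-v'|\ge v_0$, and it suffices that $f$ is bounded.

This proves (9). Use (9) to pass from $\nu$ to $\pi W_Z$, then (2) with $\pi'=P$, then (9) to pass from $\pi W_Y$ to $\mu$. Pinsker's inequality gives the lemma with $\eta'=(1+\theta)^2\eta$, which is below one for small $\theta$. ∎

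Let $\Omega$ consist of $J$ and the contents of the updates delivered to $Z$. We consider two choices of an auxiliary variable.

- **Choice I:** $U_t=(\Omega,Y^{t-1},Z_{t+1}^T)$, under any joint law that preserves the laws of $(\Omega,Y^T)$ and $(\Omega,Z^T)$.
- **Choice II:** $U_t=(\Omega,Y^{t-1},Z^{t-1})$, under the true law, when $X\to Y\to Z$ is a Markov chain.

**Proposition 2.** *Under either choice, let $V_t$ be any variable that determines $U_t$, and let $\pi_t$ be an input law determined by $V_t$. Define*
$$\Gamma_Y=\sum_t\mathbb E\,D(P_{Y_t|V_t}\|\pi_tW_Y),\qquad \Gamma_Z=\sum_t\mathbb E\,D(P_{Z_t|V_t}\|\pi_tW_Z).$$
*Then $R_Z=O\big(\sigma_Y+H(J)+\Gamma_Y+\Gamma_Z\big)$.*

**Proof:** Let $A_Y=\sum_t\mathbb E\,D(P_{Y_t|U_t}\|Q_Y)$ and $D_Y=\mathbb E\,D(P_{Y^T|\Omega}\|Q_Y^{\otimes T})$. Define $A_Z$ and $D_Z$ in the same way.

Since $H(\mathbf u|\Omega)\le KT-R_Z$, we have $H(\Omega)\ge R_Z$. Also, $(J,Z^T)$ determines $\Omega$, and $\sum_tH(Z_t|U_t)\le H(Z^T|\Omega)$ under either choice. Therefore
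$$A_Z\ge D_Z\ge I(\Omega;Z^T)\ge H(\Omega)-H(J)\ge R_Z-H(J).\tag{10}$$

We next show that
$$A_Y-A_Z\le\sigma_Y+H(J).\tag{11}$$

Under Choice I, telescoping $H(Y^t,Z_{t+1}^T|\Omega)$ over $t$ gives
$$H(Y^T|\Omega)-H(Z^T|\Omega)=\sum_t\big[H(Y_t|U_t)-H(Z_t|U_t)\big].$$
Hence $A_Y-A_Z=D_Y-D_Z$. By (6),
$$H(Y^T|\Omega)\ge H(Y^T)-H(\Omega)\ge R_Y-H(J)+\Phi_Y-H(\Omega).$$
With (7), this gives $D_Y\le\sigma_Y+H(\Omega)$, and (11) follows from (10).

Under Choice II, $\Phi_{YZ}=\Phi_Y+\sum_tH(Z_t|Y_t)$. The chain rule and (6) give
$$\sum_t\big[H(Y_t|U_t)+H(Z_t|Y_t)\big]\ge H(Y^T,Z^T|\Omega)\ge R_Y-H(J)+\Phi_{YZ}-H(\Omega).$$
With (7), this gives $A_Y\le\sigma_Y+H(\Omega)$, and (11) again follows from (10).

Finally, apply Lemma 5 with $\mu=P_{Y_t|U_t}$, $\nu=P_{Z_t|U_t}$ and $\pi=\mathbb E[\pi_t|U_t]$. By the joint convexity of divergence,
$$A_Z\le\eta'A_Y+c(\Gamma_Y+\Gamma_Z).$$
Together with (11), this yields $(1-\eta')A_Z\le\sigma_Y+H(J)+c(\Gamma_Y+\Gamma_Z)$. The claim follows from (10). ∎

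We now choose $V_t$ and $\pi_t$ in three ways.

**Lemma 6.**

1. *For every channel satisfying (A1) and (A2), $R_Z=O\big(\sigma_Y+H(J)+H(F^T)\big)$.*
2. *If $X\to Y\to Z$ is a Markov chain, then $R_Z=O\big(\sigma_Y+H(J)\big)$.*
3. *If $m\ge2$ and the links are independent, then $R_Z=O\big(\sigma_1+\sigma_2+H(J)\big)$.*

**Proof:** *Part 1.* Let $\Xi=(\mathbf u,F^T,J)$, which determines $\Omega$ and $X^T$. Draw $Y^T$ and $Z^T$ independently given $\Xi$, each from its true conditional law. Use Choice I with $V_t=(\Xi,Y^{t-1},Z_{t+1}^T)$, and let $\pi_t$ be the point mass at $X_t$.

By conditional independence, $P_{Y_t|V_t}=P_{Y_t|\Xi,Y^{t-1}}$. Since $H(Y^T|\mathbf u)\ge\Phi_Y$,
$$\Gamma_Y=\Phi_Y-H(Y^T|\Xi)\le I(Y^T;F^T,J|\mathbf u)\le H(F^T)+H(J).$$
The chain rule in reverse time gives the same bound on $\Gamma_Z$.

*Part 2.* Use Choice II with $V_t=(\mathbf u,J,\mathbf Y^{t-1})$, where $\mathbf Y$ collects the outputs of all users. Let $\pi_t$ be the point mass at $X_t$. Then
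$$\Gamma_Y=\sum_tI(J;Y_t|\mathbf u,\mathbf Y^{t-1})\le I(J;\mathbf Y^T|\mathbf u)\le H(J),$$
and likewise $\Gamma_Z\le H(J)$.

*Part 3.* Let $Y$ and $\tilde Y$ be the outputs of users 1 and 2. Use Choice I under the true law, with
$$V_t=(\mathbf u,J,Y^{t-1},Z_{t+1}^T),\qquad\pi_t=P_{X_t|\mathbf u,Y^{t-1}}.$$
Then $\pi_tW_Y$ and $\pi_tW_Z$ are the laws of $Y_t$ and $Z_t$ given $(\mathbf u,Y^{t-1})$. Hence
$$\Gamma_Z=\sum_t\big[H(Z_t|\mathbf u,Y^{t-1})-H(Z_t|V_t)\big]\le\Phi_Z+\sum_tI(X_t;Z_t|\mathbf u,Y^{t-1})-H(Z^T|\mathbf u,J,Y^T).$$
The last sum is at most $\Psi_Y$ by (A2). Independence of the links gives
$$H(Z^T|\mathbf u,Y^T)=\Phi_Z+\Psi_{YZ}-\Psi_Y\ge\Phi_Z-\Psi_Y.$$
Thus $\Gamma_Z\le2\Psi_Y+H(J)$.

The second priority user enters in the bound on $\Gamma_Y$:
$$\Gamma_Y=\sum_tI(Y_t;J,Z_{t+1}^T|\mathbf u,Y^{t-1})\le H(J)+I(Y^T;\tilde Y^T,Z^T|\mathbf u).$$
By independence of the links, the last term equals $\Psi_Y+\Psi_{\tilde YZ}-\Psi_{Y\tilde YZ}$. Moreover,
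$$\Psi_{\tilde YZ}\le\sum_tI(X_t;\tilde Y_t,Z_t|\mathbf u,\tilde Y^{t-1})\le\Psi_{\tilde Y}+\sum_tI(X_t;Z_t|\mathbf u,\tilde Y^{t-1})\le2\Psi_{\tilde Y}.$$
These three steps use, in order, that conditioning reduces entropy, independence of the links, and (A2).

Altogether, $\Gamma_Y+\Gamma_Z\le3\Psi_Y+2\Psi_{\tilde Y}+2H(J)$, which is at most $3\sigma_1+2\sigma_2+2H(J)$ by Lemma 3.

In each part, Proposition 2 gives the claim. ∎

### D. Bound $\Delta^*$

Combining the preceding results, we obtain the main theorem.

**Theorem 2.** *Assume (A1), (A2) and (3), and let $0\le b\le\infty$. For sufficiently large $K$, with channel-dependent constants $c,c'>0$,*
$$\frac{cK^2}{a+\min\{b,K\}}\le\Delta^*(a,b)\le\frac{c'K^2}{a}.$$

1. *If $m=1$ and no weak user is physically degraded, then $\Delta^*(a,b)=\Theta\big(K^2/(a+\min\{b,K\})\big)$.*
2. *If some weak user is physically degraded, then $\Delta^*(a,b)=\Theta(K^2/a)$.*
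3. *If $m\ge2$ and the links are independent, then $\Delta^*(a,b)=\Theta(K^2/a)$.*

**Proof:** Theorem 1 gives the general upper bound. It also gives the upper bound in case 1 when $b<a$. When $b\ge a$, use Proposition 1.

For any feasible scheme, Lemmas 3 and 4 give $\limsup_T(\sigma_j+H(J))/T=O(a/K)$ for $j\le m$. Part 1 of Lemma 6, together with $R_Z=O(T)$, then gives $r_Z=O((a+\min\{b,K\})/K)$ for every weak user. Part 2 gives $r_Z=O(a/K)$ for a physically degraded user, and part 3 gives the same for every weak user in case 3. The lower bounds follow from $2\Delta_Z+1\ge K/r_Z$. ∎

The three cases are exhaustive if $m=1$, and also if the links are independent. For $a=o(K)$, a weak-user AoI of order $K$ is possible in case 1 exactly when $b=\Omega(K)$, and is impossible in cases 2 and 3.

## VI. Exact Priority on the Erasure Channel

In [9], the strong user gives up nothing relative to greedy transmission. We now treat that setting for linear schemes.

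Two users receive each symbol independently with probabilities $0<p_2<p_1<1$. An update has $K$ symbols. To model ideal rateless codes, we work over an infinite field, so there is an unlimited supply of *fresh* Vandermonde vectors, any $K$ of which are independent. Each transmitted symbol is a linear combination of the symbols of the updates generated so far. Its coefficients are determined by the past feedback and are known to any user who receives it. A user decodes an update when its equations determine that update.

A frame now ends at every $K$-th reception of user 1. *Exact priority* means that, for every erasure pattern, user 1 then decodes the update generated in the frame's first slot. Both schemes of [9] have this property.

The end of a frame is acknowledged for free. Let $F$ be all other feedback sent in a frame, which may be any causal function of the erasure patterns. We require $H(F|\mathcal H,\ell)\le b$ in every frame, where $\mathcal H$ denotes the erasure patterns of the earlier frames and $\ell$ is the frame length.

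**Theorem 3.** *Among linear schemes with exact priority, the smallest $\Delta_2$ is $\Theta(K^2/b)$ for $1\le b\le K$. For $b=0$, it is at least $2^{\Omega(K)}$. The constants depend only on $p_1$ and $p_2$.*

**Proof:** *Achievability.* Let $h=\lfloor\min\{b,K/2\}\rfloor$ and $k=\lceil2K/(h(1-p_1)p_2^2)\rceil$. A cycle has $k+1$ frames, and $w_0$ denotes the update of the first. By default, the source sends fresh combinations of the current frame's update.

Each later frame begins with $h$ pairs of slots. User 1 reports in one bit whether it received the first symbol of a pair. If it did not, the second symbol is the first symbol plus a fresh combination of $w_0$. User 1 cancels $w_0$ and never receives the same combination twice, so exact priority holds.

Each pair independently gives user 2 a fresh equation on $w_0$ with probability $(1-p_1)p_2^2$. For large $K$, a cycle thus delivers $w_0$ with probability at least $1/2$. The gaps between the ends of successful cycles are i.i.d., with mean $\Theta(kK)$ and second moment $O(k^2K^2)$. The age is at most the previous gap plus the current one. The renewal reward theorem gives $\Delta_2=O(kK)=O(K^2/b)$.

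*Counting equations.* Consider a frame starting at slot $g$, and number its slots $1,\dots,\ell$. Let $A$ and $B$ be the sets of slots received by users 1 and 2. Let $v_t$ be the coefficient vector of slot $t$, restricted to the updates with index at least $g$.

Exact priority forces $(v_t)_{t\in A}$ to be a basis of the coordinates of $\mathbf u_g$. Since user 1 may receive any slot, every $v_t$ is supported on $\mathbf u_g$. Let $\rho_g$ be the rank of $(v_t)_{t\in B}$, and let $\kappa=|B|-\rho_g$. Put $\rho_g=0$ when $g$ does not start a frame.

After any number of frames, let $\mathcal V_g$ be the part of user 2's equation space that involves only updates $1,\dots,g$. The increments $\dim\mathcal V_g-\dim\mathcal V_{g-1}$ sum to at most the number of symbols user 2 has received. Each increment is at least $\rho_g$, and it equals $K$ if $\mathbf u_g$ is decoded. Hence
$$\sum_{g\text{ decoded by user 2}}(K-\rho_g)\le\sum_{\text{frames}}\kappa.\tag{12}$$

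*Bounding $\mathbb E[\kappa]$.* Given $(\mathcal H,\ell,F)$, the vectors $v_t$ are fixed, and every possible value of $A$ indexes an independent family. Thus $\kappa\le|B\setminus A|$ under any coupling of the conditional laws of $A$ and $B$.

Let $\alpha_t$ be the probability that $t\in A$, given $(\mathcal H,\ell,F)$ and the earlier slots of $A$. Define $\beta_t$ in the same way for $B$. Let $\bar\alpha_t$ be defined as $\alpha_t$, but without conditioning on $F$. Generate $A$ and $B$ slot by slot from common uniform variables. Then $t\in B\setminus A$ requires $\beta_t>\alpha_t$. With $\theta=(p_1-p_2)/3$, this requires one of
$$\beta_t>p_2+\theta,\qquad\alpha_t<\bar\alpha_t-\theta,\qquad\bar\alpha_t<p_1-\theta.$$

The binary divergences of $\beta_t$ from $p_2$ have expected sum $I(B;F|\mathcal H,\ell)\le b$. Those of $\alpha_t$ from $\bar\alpha_t$ have expected sum $I(A;F|\mathcal H,\ell)\le b$. By Pinsker's inequality, each of the first two events occurs in at most $b/(2\theta^2)$ slots on average.

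For the third event, note that $\bar\alpha_\ell=1$. For $t<\ell$, $\bar\alpha_t$ is the fraction of the slots $t,\dots,\ell-1$ that lie in $A$. The gaps between receptions are i.i.d. geometric. Read backward from $\ell-1$, user 1's pattern is therefore an initial segment of an i.i.d. Bernoulli$(p_1)$ sequence. By Hoeffding's inequality, the third event occurs in at most $\sum_{d\ge1}e^{-2\theta^2d}\le1/(2\theta^2)$ slots on average. Hence
$$\mathbb E[\kappa]\le\frac{2b+1}{2\theta^2}.\tag{13}$$

*Conclusion.* The size $|B|$ is a sum of $K$ i.i.d. variables with mean $p_2/p_1$ and exponential tails. Fix $\gamma\in(0,1-p_2/p_1)$. Then $\rho_g\le|B|\le(1-\gamma)K$ except with probability $2^{-\Omega(K)}$.

For $b\ge1$, (12) and (13) show that user 2 decodes $O(b/K)$ updates per frame on average. Frames last at least $K$ slots, so $\limsup_T\mathbb E[N_2]/T=O(b/K^2)$. The counting bound (8) with $\lambda=0$ gives $\Delta_2=\Omega(K^2/b)$.

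For $b=0$, $F$ is determined by $(\mathcal H,\ell)$. Every $K$-subset of the frame containing slot $\ell$ is then a possible value of $A$. Hence $|B|<K$ implies $\kappa=0$ and $\rho_g<K$. By (12), the expected number of decoded updates per frame is at most
$$\mathbb E\big[(|B|+1)\mathbf 1\{|B|\ge K\}\big]=2^{-\Omega(K)}.$$
Applying (8) once more completes the proof. ∎

Theorem 3 shows that the exponential AoI found in [9] for the greedy scheme is shared by every linear scheme with exact priority and acknowledgments alone. One further bit per update reduces it to $\Theta(K^2)$, and an AoI of order $K$ requires $\Omega(K)$ bits.

## VII. Numerical Example

Consider two independent binary symmetric links on $\{\pm1\}$ with crossover probabilities $0<e_1<e_2<1/2$. Proposition 1 uses only (5) and $\iota>0$, so we may take $s\in\{\pm1\}$ and
$$G_s(x'|x,y)=\frac12\Big[1+s\,x'\,\frac{x-(1-2e_1)y}{2(1-e_1)}\Big].$$
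If user 1 received $x$ in error, the source sends $sx$. Otherwise it sends $sx$ with probability $1/(2(1-e_1))$, and $-sx$ with the remaining probability. Identity (5) holds because $\mathbb E[X|Y_1]=(1-2e_1)Y_1$.

The product of user 2's two outputs has mean $2e_1(1-2e_2)^2s$. For $e_1=0.1$ and $e_2=0.2$, this gives $\iota=1-h_2(0.464)\approx0.0037$ bits for user 2 per feedback bit. Meanwhile, user 1 operates at its capacity of about $0.531$ bits per slot.

## VIII. Discussion and Extension

Under (A1) and (A2), we determined the order of the tradeoff between priority, feedback and weak-user AoI, both for one priority user with arbitrary noise dependence and for any number of priority users with independent links.

The constants are not sharp and depend on the alphabets. The range $a<c_0\sqrt{K\log K}$ remains open for general channels, as does a nonlinear version of Theorem 3. For several priority users with dependent links and no physically degraded weak user, we have only the two general bounds of Theorem 2. This last case includes erasure networks in which the users learn one another's erasures for free.

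## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] J. Zhong, R. D. Yates, and E. Soljanin, "Multicast with prioritized delivery: How fresh is your data?" arXiv:1808.05738.

[4] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," arXiv:1704.04155.

[5] E. Najm, E. Telatar, and R. Nasser, "Optimal age over erasure channels," arXiv:1901.01573.

[6] X. Chen and S. Saeedi Bidokhti, "Benefits of coding on age of information in broadcast networks," arXiv:1904.10077.

[7] X. Chen, R. Liu, S. Wang, and S. Saeedi Bidokhti, "Timely broadcasting in erasure networks: Age-rate tradeoffs," arXiv:2102.08926.

[8] H.-C. Lin, K.-H. Lin, and H.-Y. Wei, "Adaptive age of information optimization in rateless coding-based multicast-enabled sensor networks," *IEEE J. Sel. Areas Sensors*, 2024.

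[9] S. Feng and J. Yang, "Adaptive coding for information freshness in a two-user broadcast erasure channel," arXiv:1905.00521.

[10] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[11] G. Kramer, "Capacity results for the discrete memoryless network," *IEEE Trans. Inf. Theory*, 2003.

[12] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," arXiv:1012.6012.

[13] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels," arXiv:1401.6219.

[14] S. R. B. Pillai and V. M. Prabhakaran, "On the noisy feedback capacity of Gaussian broadcast channels," arXiv:1502.04806.

[15] A. Vahid, S.-C. Lin, and I-H. Wang, "Capacity region of erasure broadcast channels with common message and feedback," arXiv:1910.05912.

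[16] Y. Wu, P. Minero, and M. Wigger, "Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message," *IEEE Trans. Inf. Theory*, 2014.

[17] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, 2011.

[18] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[19] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.
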